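# Learning a Projection from a Jump: Minimax Rates for Dimension Reduction of Piecewise Continuous Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a low-dimensional projection can be estimated from a discontinuous response surface. The response is observed with Gaussian noise at $N$ random inputs in a $D$-dimensional cube. It depends on the input through an unknown linear projection of rank $K$, with $2\le K<D$, and has two Lipschitz regimes separated by a jump bounded away from zero. The jump surface is an unknown graph of Hölder smoothness $\gamma\ge2$ whose normals span the range of the projection, and the input density is bounded above and below. For fixed dimensions and regularity constants, the minimax root mean squared error of the projection has exact order

$$N^{-\frac{\gamma+(K-1)/2}{\gamma+K-1}}\ \text{ if the input density is known},\qquad N^{-\frac{\gamma+(K-1)/(K+2)}{\gamma+K-1}}\ \text{ if it is unknown}.$$

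The first rate is always faster than $N^{-1/2}$. The second is faster exactly when $\gamma>K(K-1)/(K+2)$. We also show that polynomially many unlabeled test inputs from the same density recover the first rate. Access to test inputs, as in transductive surrogates such as the Deep Jump Gaussian Process, can therefore improve the minimax exponent for the projection.

## 1 Introduction

This paper studies the projection step in surrogate modeling of piecewise continuous functions. Simulators and physical systems with many inputs often switch abruptly between operating regimes. A surrogate for such a system must find both the few input combinations that matter and the surface on which the switch occurs.

The Jump Gaussian Process (JGP) of Park (2022) handles the second task with a local gate. The Deep Jump Gaussian Process (DJGP) of Xu and Park (2025) handles both, by learning a local linear projection together with the gate. Their risk decomposition contains the mean squared error of the learned projection, but gives no rate for it. This raises a basic question: *does the jump make the projection easier to learn, and by how much?* DJGP also receives the test inputs before it is fitted, so one may ask whether those inputs carry useful information about the projection.

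Existing theory suggests conflicting answers. For smooth responses, the benchmark in sufficient dimension reduction is $N^{-1/2}$ (Li, 1991; Härdle and Stoker, 1989; Hristache et al., 2001). For a jump across a hyperplane, the normal can be estimated at rate $N^{-1}$ (Kang et al., 2022). With $K\ge2$ latent coordinates, however, the jump surface is curved and nonparametric. It can be located only to accuracy $N^{-\gamma/(\gamma+K-1)}$ (Korostelev and Tsybakov, 1993), which may be much worse than $N^{-1/2}$.

We answer the question for a two-regime version of the DJGP local model, in which the projection is exactly linear and the jump surface is a smooth graph whose normals span the latent space. Under the conditions summarized in the abstract, the projection can be estimated polynomially faster than the surface. The size of the gain depends on whether the input density is known. In both cases our upper and lower bounds match, without logarithmic factors. To our knowledge, neither rate was previously known for this problem.

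Section 2 reviews related work. Section 3 introduces the model and the estimator. Section 4 states the results, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Review

### 2.1 Local Projections and Gates

Near a target input, DJGP replaces a latent map by a linear map $x\mapsto Wx$ with $W\in\mathbb R^{K\times D}$. A gate on $Wx$ assigns observations to regimes, and a Gaussian process on $Wx$ models the response in the target's regime. When the gate and the regimes are nonparametric, only the row space of $W$ can be identified. We therefore estimate the orthogonal projector $P$ onto that space.

### 2.2 Estimating a Linear Projection

Structure-adaptive estimators attain the root-$N$ rate for smooth links of small dimension (Hristache et al., 2001; Dalalyan et al., 2008). Yuan et al. (2023) obtain this rate using knowledge of the input distribution. None of these results exploits a discontinuity.

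Change-plane methods do exploit one, but require a flat surface (Mukherjee et al., 2020; Kang et al., 2022). Lee and Wang (2019) allow a nonparametric threshold as a function of a specified variable, so no projection has to be learned.

### 2.3 Boundary Functionals and Rough Designs

The area under a $\gamma$-smooth boundary curve can be estimated at rate $N^{-(\gamma+1/2)/(\gamma+1)}$ (Korostelev and Tsybakov, 1993; Gayraud, 1997; Reiß and Selk, 2017). This is the closest precedent for our known-design rate, with which it agrees when $K=2$. The area is a linear functional in fixed coordinates, whereas here the coordinates are the unknown. We borrow from this literature the use of a pilot boundary and, in the lower bound, of shifted partitions.

An unknown rough design can slow the estimation of a finite-dimensional parameter (Robins et al., 2009). For variance estimation with a smooth mean, Dobriban et al. (2026) and Aronow and Lopatto (2026) correct differences between close pairs by a coarser fit. The latter paper also proves a lower bound by moment matching, sharp up to a factor $e^{C\sqrt{\log N}}$ in its hardest regime. Our estimator adapts this two-scale idea, and the pairwise differencing of Ahn and Powell (1993), to a jump. Our lower bound uses a construction specific to jumps: the design is perturbed only in a thin strip attached to the jump surface.

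## 3 Projection Estimation from a Jump

Let $2\le K<D$ and $\mathcal X=[-3,3]^D$. Write $x=(w,t)$ with $w\in\mathbb R^{D-1}$ and $t\in\mathbb R$, and put $\Omega=[-1,1]^{D-1}$. Let $\mathcal P_K$ be the set of orthogonal projectors of rank $K$, equipped with the operator norm $\|\cdot\|$.

We observe $N$ independent pairs with $X_i\sim p$ and $Y_i\mid X_i\sim\mathcal N(F(X_i),\sigma^2)$. We also observe $J\ge0$ independent test inputs from $p$, without responses. The response surface is

$$F=f_0\,\mathbb I\{h\le0\}+f_1\,\mathbb I\{h>0\},\qquad h(x)=t-B(w).$$

The target is the projector $P\in\mathcal P_K$ in the following two assumptions.

**Assumption 1 (Regimes).** The functions $f_0,f_1:\mathbb R^D\to[-L,L]$ are $L$-Lipschitz and satisfy $f_j(x)=f_j(Px)$ and $f_1-f_0\ge\Delta$.

**Assumption 2 (Jump surface).** The gate satisfies $h(x)=h(Px)$ on $\mathbb R^D$, and $|B|\le1$ on $[-3,3]^{D-1}$. The partial derivatives of $B$ of orders $1,\dots,\lceil\gamma\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Here $\gamma\ge2$.

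Let $\mathcal B$ be the set of functions $B$ that satisfy Assumption 2 for some $P\in\mathcal P_K$. Norms of such functions are taken over $[-3,3]^{D-1}$. The gradient $\nabla h=(-\nabla B,1)$ depends only on $w$, is Lipschitz, and lies in the range of $P$. Three scales will recur:

$$\varepsilon=N^{-\gamma/(\gamma+K-1)},\qquad r=\varepsilon^{1/\gamma},\qquad m=N\varepsilon=r^{-(K-1)}.$$

They are the vertical resolution of the surface, its horizontal resolution, and the number of resolved patches in the latent space.

We split the training data into eight parts of size $\lfloor N/8\rfloor$. The constants $\tau,C_0,H,a$ below are chosen in the proofs.

### 3.1 Pilot Surface

The first part of the data gives a rough level halfway between the regimes. Divide $\mathcal X$ into cubes of a small fixed side $\tau$. In each cube, round the mean response to the nearest multiple of $\tau$. Call a surface $F'$ satisfying Assumptions 1–2 *compatible* if, in every cube, the rounded mean is within $2\tau$ of the interval $[\inf F',\sup F']$ for that cube. Choose a compatible surface and set $\mu=(f_0'+f_1')/2$. If none exists, set $\mu=0$.

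Using the second part, let $\tilde B$ maximize

$$\sum_i\{Y_i-\mu(X_i)\}\,\mathbb I\{t_i>B'(w_i)\}\tag{1}$$

over $B'$ in a smallest supremum-norm $\varepsilon$-net of $\mathcal B$ contained in $\mathcal B$. Put $\tilde h(x)=t-\tilde B(w)$, and let $\tilde P$ be a projector associated with $\tilde B$ by Assumption 2.

### 3.2 Pair Statistic

If $Q=P$, moving an input along $\ker Q$ never crosses the jump. We test a candidate $Q$ by looking for such crossings. Exact matches do not occur in a random design, so we also allow a short slide along the pilot surface.

For a scale $\theta>0$, set $\delta=a\theta$ and $\ell=a\theta r/\varepsilon$. Draw $\xi=(\xi_1,\xi_2)$ uniformly from $[-1,1]^{D-1}\times[-1,1]$, and independently draw $v$ uniformly from the unit ball of $\ker Q$. Move $x=(w,t)$ to

$$x''=\bigl(w+\ell\xi_1,\ t+\tilde B(w+\ell\xi_1)-\tilde B(w)+\delta\xi_2\bigr),\qquad x'=x''+v.\tag{2}$$

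Let $k(x,\cdot)$ be the density of $x'$ when $x$ lies in the band

$$\mathcal T=\{x:w\in\Omega,\ |\tilde h(x)|\le H\varepsilon\},$$

and let it be zero otherwise. Define the matrix $\Phi(x,x')=k(x,x')\,\nabla\tilde h(x)(x'-x)^\top$. For a labeled sample $\mathcal L$ and an independent sample of inputs $\mathcal U$, define

$$U(Q,\theta)=\frac1{|\mathcal L||\mathcal U|}\sum_{i\in\mathcal L}\sum_{j\in\mathcal U}Y_i\{\Phi(X_j,X_i)-\Phi(X_i,X_j)\}.$$

Each term uses only one response. Nevertheless, given the pilot,

$$\mathbb E\,U(Q,\theta)=\iint\{F(x')-F(x)\}\,\Phi(x,x')\,p(x)p(x')\,dx\,dx'.\tag{3}$$

This identity allows the test inputs to contribute.

We form three independent copies of $U$. Parts 3–5 of the training data serve as the three samples $\mathcal L$. The inputs of parts 6–8, each joined with $\lfloor J/3\rfloor$ test inputs, serve as the three samples $\mathcal U$. Let $T(Q,\theta)$ be the median of the three Frobenius norms $\|U(Q,\theta)\|_F$.

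### 3.3 Refinement

Put

$$\theta_*=\varepsilon\bigl[m^{-1/2}+\{(N+J)\varepsilon\}^{-1/(K+2)}\bigr],\qquad \theta_l=2^{-l}C_0\varepsilon.$$

Let $\mathcal G_l$ be a fixed maximal $a\theta_l$-separated subset of $\mathcal P_K$.

**Algorithm 1 (Pilot fit and pairwise refinement).**

1. Compute $\mu$, $\tilde B$ and $\tilde P$. Set $Q_0=\tilde P$ and $l=0$.
2. While $\theta_l>\theta_*$, let $Q_{l+1}$ minimize $T(Q,\theta_l)$ over $Q\in\mathcal G_l$ with $\|Q-Q_l\|\le2\theta_l$, and increase $l$ by one.
3. Return $\hat P=Q_l$.

## 4 Theoretical Results

Two further conditions ensure that the jump reveals the whole projection and that the design covers it.

**Assumption 3 (Spanning normals).** $\int_\Omega\nabla h\,\nabla h^\top dw\succeq\kappa P$.

**Assumption 4 (Design).** The density $p$ is supported on $\mathcal X$, where $\Lambda^{-1}\le6^Dp\le\Lambda$. No smoothness is assumed.

The parameters $D,K,\gamma$, $L\ge\Delta>0$, $\kappa>0$, $\Lambda>1$ and $\sigma>0$ are fixed and known. Constants $c,C$ depend only on them and may change from line to line. Define

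$$\mathcal R(N,J)=\inf_{\hat P}\ \sup_{F,p}\ \mathbb E\|\hat P-P\|^2,$$

where the supremum is over Assumptions 1–4 and estimators may be randomized. Let $\mathcal R_{\rm known}(N)$ be the corresponding risk when the estimator is given $p$.

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, there are constants $\tau,C_0,H,a$ such that, for all sufficiently large $N$ and all $J\ge0$, Algorithm 1 satisfies*

$$\mathbb E\|\hat P-P\|^2\le C\Bigl[\ \underbrace{\varepsilon/N}_{\text{response noise}}+\underbrace{\varepsilon^2\{(N+J)\varepsilon\}^{-2/(K+2)}}_{\text{unknown design}}\ \Bigr].$$

**Theorem 2 (Lower bounds).** *There is $\kappa_0=\kappa_0(D,K,\gamma,L)>0$ such that the following hold for $\kappa\le\kappa_0$ and all sufficiently large $N$.*

*(i) $\mathcal R_{\rm known}(N)\ge c\,\varepsilon/N$, and $\mathcal R(N,J)\ge c\,\varepsilon/N$ for every $J$.*

*(ii) $\mathcal R(N,0)\ge c\,\varepsilon^2m^{-2/(K+2)}$.*

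*Both bounds hold even if $f_0=0$ and $f_1=\Delta$ are known. The first holds with the uniform design.*

**Corollary 1 (Minimax rates).** *For $\kappa\le\kappa_0$,*

$$\mathcal R(N,J)^{1/2}\asymp N^{-\frac{\gamma+(K-1)/(K+2)}{\gamma+K-1}}\qquad\text{if }J\le N,$$

$$\mathcal R(N,J)^{1/2}\asymp\mathcal R_{\rm known}(N)^{1/2}\asymp N^{-\frac{\gamma+(K-1)/2}{\gamma+K-1}}\qquad\text{if }J\ge Nm^{K/2}.$$

*Proof.* For $J\le N$, the upper bound is Theorem 1. For the lower bound, reveal the responses at the test inputs and apply Theorem 2(ii) at sample size $2N$. For $J\ge Nm^{K/2}$, the second term in Theorem 1 is at most $\varepsilon^2/m=\varepsilon/N$, which matches Theorem 2(i). An estimator that knows $p$ can simulate this many test inputs. ∎

The two rates are $\varepsilon m^{-1/2}$ and $\varepsilon m^{-1/(K+2)}$. Informally, each of the $m$ patches measures the tilt of the surface to accuracy $\varepsilon$, and a known design allows these measurements to be averaged. An unknown design can imitate a tilt by rearranging inputs next to the jump. The imitation is exposed mainly by pairs of inputs with nearly equal projections, and such pairs are rare.

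With a known design, the rate is faster than $N^{-1/2}$ for every $K$ and $\gamma\ge2$. With an unknown design and $J\le N$, it is faster when $\gamma>K(K-1)/(K+2)$, equal at this value, and slower below it. Table 1 gives examples.

**Table 1.** Exponents $\alpha$ in the error rate $N^{-\alpha}$ for $\gamma=2$.

| $K$ | 2 | 3 | 4 | 5 | 7 |
|---|---|---|---|---|---|
| Surface resolution $\varepsilon$ | 2/3 | 1/2 | 2/5 | 1/3 | 1/4 |
| Projection, unknown design | 3/4 | 3/5 | 1/2 | 3/7 | 1/3 |
| Projection, known design | 5/6 | 3/4 | 7/10 | 2/3 | 5/8 |

**Remark 1 (Value of test inputs).** For any fixed $b>0$, Theorem 1 with $J\ge N^{1+b}$ improves by a power of $N$ on the lower bound in Theorem 2(ii). For $K=\gamma=2$, having $N^{4/3}$ test inputs improves the minimax rate from $N^{-3/4}$ to $N^{-5/6}$.

The next result shows why accuracy beyond $N^{-1/2}$ matters for the gate. Write $S=\{h>0\}$.

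**Proposition 1 (Gating cost of projection error).** *Under Assumptions 2–3, let $Q\in\mathcal P_K$, and let $S'$ be a measurable set whose indicator depends on $x$ only through $Qx$. Then*

$$\operatorname{vol}\{(S\triangle S')\cap\mathcal X\}\ge c\|Q-P\|.$$

**Remark 2 (Two-stage methods).** A first-stage projection with error of order $N^{-1/2}$ forces a gating error of at least that order, whatever gate is fitted afterwards. When $\gamma>K-1$, this exceeds the error $O(\varepsilon)$ of the jointly fitted pilot in Lemma A2.

## 5 Conclusion

For two Lipschitz regimes separated by a smooth graph with spanning normals, we found the minimax rates for estimating a linear projection under known and unknown designs. In both cases the projection is learned faster than the surface that reveals it. With a known design, or enough unlabeled test inputs, it is also learned faster than $N^{-1/2}$.

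**Limitations.** The projection is exactly linear, the noise level is positive, and the constants depend on $D$. The estimator uses the regularity parameters, and its pilot searches an exponentially large net. The results describe what is statistically attainable and give no guarantee for the variational algorithm of DJGP. We have not determined the sharp dependence on $J$ between the two ranges in Corollary 1.

## Appendix A. Accuracy of the Pilot

### A.1 Proof of Proposition 1

Fix a smooth $\chi:\mathbb R^D\to[0,1]$ supported in $(-2,2)^D$ and equal to one on $[-1,1]^D$. For a unit vector $v\in\ker Q$, let $\zeta=\chi\,\partial_vh$. Since $\partial_vh=\nabla h^\top Pv$ and $\nabla h$ is bounded and Lipschitz, $|\partial_v\zeta|\le C|Pv|$ almost everywhere.

Integration along lines parallel to $v$ gives $\int_{S'}\partial_v\zeta=0$. The divergence theorem and Assumption 3 give

$$-\int_S\partial_v\zeta=\int\chi(w,B(w))(\partial_vh)^2\,dw\ge\kappa|Pv|^2.$$

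Hence $\kappa|Pv|^2\le C|Pv|\operatorname{vol}\{(S\triangle S')\cap\mathcal X\}$. Maximize over $v$ and use the identity $\|P(I-Q)\|=\|P-Q\|$ for projectors of equal rank. ∎

### A.2 The Intermediate Level

**Lemma A1.** *For a sufficiently small fixed $\tau$, with probability at least $1-Ce^{-cN}$, we have $F-\mu\ge\Delta/4$ on $S\cap\mathcal X$ and $F-\mu\le-\Delta/4$ on $\mathcal X\setminus S$.*

*Proof.* With the stated probability, every cube contains at least $cN$ observations and has average noise at most $\tau$ in absolute value. The true $F$ is then compatible. Let $F'$ be the selected surface, with gate $h'=t-B'(w)$. The constants in the rest of this proof do not depend on $\tau$.

The gates are Lipschitz. So there is a constant $A$ such that, if $|h(x)|,|h'(x)|>A\tau$, neither surface meets the cube containing $x$. Compatibility then gives

$$|F(x)-F'(x)|\le C\tau.\tag{4}$$

Suppose that $|B(w)-B'(w)|>4A\tau$ for some $w$. The two points $(w,B(w)\pm2A\tau)$ both satisfy (4) and lie on the same side of $B'$. The values of $F'$ at these points differ by at most $C\tau$, while those of $F$ differ by at least $\Delta-C\tau$. This is impossible for small $\tau$. Thus $\|B-B'\|_\infty\le4A\tau$.

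For $x\in S\cap\mathcal X$, apply (4) at $(w,\max\{t,B(w)+6A\tau\})$. This point lies above both surfaces and within $6A\tau$ of $x$. It follows that $|f_1(x)-f_1'(x)|\le C\tau$, so $F(x)-\mu(x)\ge\Delta/2-C\tau\ge\Delta/4$. The other regime is symmetric. ∎

### A.3 The Surface and Its Slope

Put $e=\tilde B-B$ and $E(w)=\sup_{|w'-w|_\infty\le r}|\nabla e(w')|$.

**Lemma A2.** *There are constants $C_0,C_1$ such that, with probability at least $1-Ce^{-cm}$,*

$$\|e\|_1\le C_1\varepsilon,\qquad\|\tilde P-P\|\le C_0\varepsilon,\qquad\int_\Omega E(w)\,dw\le C\varepsilon/r.\tag{5}$$

*Proof.* We first bound the size of the net. If $v=(v_w,v_t)\in\ker P$, then $B(w+v_w)=B(w)+v_t$. The map $v\mapsto v_w$ is therefore injective on $\ker P$, and $B$ is affine, with a constant slope, along a subspace of dimension $D-K$. Hence

$$B(w)=b(A^\top w)+\beta^\top w,$$

where $A$ has $K-1$ orthonormal columns, $|\beta|\le C$, and $b$ lies in a fixed $\gamma$-Hölder ball on a bounded ball of $\mathbb R^{K-1}$.

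Such a Hölder ball has supremum-norm $\varepsilon$-entropy at most $C\varepsilon^{-(K-1)/\gamma}=Cm$ (Kolmogorov and Tikhomirov, 1959). Discretizing $A$ and $\beta$ adds $C\log(1/\varepsilon)$. The net thus has at most $e^{Cm}$ elements.

Condition on the event of Lemma A1. Maximizing (1) is equivalent to minimizing the sample average $Z(B')$ of

$$\{Y-\mu(X)\}\bigl[\mathbb I\{t>B(w)\}-\mathbb I\{t>B'(w)\}\bigr].$$

With $d'=\|B-B'\|_1$, this variable has mean between $cd'$ and $Cd'$. Its $j$th absolute moment is at most $C^jj!\,d'$. Bernstein's inequality gives

$$\Pr\{Z(B')\le cd'/2\}\le e^{-c'Nd'}.$$

For the net point $B^\circ$ nearest to $B$, it gives $\Pr\{Z(B^\circ)>C\varepsilon\}\le e^{-cm}$. A union bound over the net points with $d'>C_1\varepsilon$, for $C_1$ large, proves the first inequality in (5). The second follows from Proposition 1 with $S'=\{\tilde h>0\}$.

For the third, approximate $e$ on $w+[-r,r]^{D-1}$ by its Taylor polynomial of degree $\lceil\gamma\rceil-1$. The remainder is $O(r^\gamma)$ and its gradient is $O(r^{\gamma-1})$. Equivalence of norms on polynomials of bounded degree gives

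$$E(w)\le Cr^{-D}\int_{w+[-r,r]^{D-1}}|e|+Cr^{\gamma-1}.$$

Integrate over $\Omega$ and use $r^{\gamma-1}=\varepsilon/r$. ∎

## Appendix B. Proof of Theorem 1

Condition on a pilot satisfying (5). We choose $H$ large, then $a\le\min\{1,1/C_0\}$ small, and finally $N$ large. For $\theta\le C_0\varepsilon$ we have $\delta\le\ell\le r$. For large $N$, the move (2) sends $\mathcal T$ into $\mathcal X$.

### B.1 Mean of the Statistic

**Lemma B1.** *Let $\theta\le C_0\varepsilon$ and $\vartheta=\|Q-P\|\le3\theta$. If $H$ is sufficiently large and $N\ge N_0(H,a)$, then*

$$c\vartheta-Ca\theta\le\|\mathbb EU(Q,\theta)\|_F\le C\vartheta+Ca\theta,$$

*where $c,C$ do not depend on $H$ or $a$.*

*Proof.* Put $G=h(x')-h(x)$ and $Z=\nabla h(w)^\top Pv$. Neither depends on $t$. Since $v\in\ker Q$, we have $|Pv|\le\vartheta$ and $|Z|\le C\vartheta$. The two steps of (2) give

$$h(x'')-h(x)=\delta\xi_2+e(w+\ell\xi_1)-e(w),$$

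$$h(x')-h(x'')=h(x''+Pv)-h(x'')=Z+O(\ell\theta+\theta^2).$$

Therefore

$$|G-Z|\le R(w):=a\theta+C\ell E(w)+C\theta r,\qquad\int_\Omega R\le Ca\theta.\tag{6}$$

The integral bound uses (5), $\ell\varepsilon/r=a\theta$, and $r\le a$ for large $N$.

*Reduction to crossings.* We have $|P(x'-x)|\le C(\ell+\theta)\le C\theta r/\varepsilon$. By Assumption 1,

$$F(x')-F(x)=(f_1-f_0)(x)\bigl[\mathbb I\{h(x)+G>0\}-\mathbb I\{h(x)>0\}\bigr]+O(\theta r/\varepsilon).$$

The band has volume at most $CH\varepsilon$. The remainder thus contributes $O(H\theta r)$ to (3), which is at most $a\theta$ for large $N$.

As a function of $t$, the bracket equals $\operatorname{sign}(G)$ between $B(w)$ and $B(w)-G$, and vanishes elsewhere. Let $\Gamma=\Gamma(w,\xi,v)$ be the integral of $p(x)p(x')(f_1-f_0)(x)$ over the part of this interval lying in the band. Since $x'-x$ does not depend on $t$,

$$\mathbb EU=\mathbb E_{\xi,v}\int_\Omega\operatorname{sign}(G)\,\Gamma\,\nabla\tilde h(w)(x'-x)^\top dw+O(a\theta).\tag{7}$$

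We have $0\le\Gamma\le C|G|\le C(|Z|+R)$. With (6), this proves the upper bound.

*Lower bound.* Assume $\vartheta>0$, and take $H$ large enough that $|Z|\le H\varepsilon/2$. On $\Omega_0=\{w\in\Omega:|e(w)|\le H\varepsilon/2\}$,

$$\Gamma\ge c\min\{|G|,H\varepsilon/2\}\ge c(|Z|-R).$$

Take the Frobenius inner product of (7) with $\Theta=P(I-Q)/\vartheta$. This matrix has operator norm one and Frobenius norm at most $\sqrt K$. Since $\Theta v=Pv/\vartheta$ and $|x''-x|\le Cr$,

$$\nabla\tilde h^\top\Theta(x'-x)=Z/\vartheta+O(E(w)+r).$$

The error term contributes at most $C\int_\Omega(E+r)(\theta+R)\le Ca\theta$. Here we used that $E$ is bounded and that $\int_\Omega E\le C\varepsilon/r\le Cr$.

For the main term, we claim that

$$\operatorname{sign}(G)\,\Gamma Z/\vartheta\ge c\,\mathbb I_{\Omega_0}Z^2/\vartheta-CR.$$

If $|Z|>R$, then $G$ and $Z$ have the same sign, and the claim follows from the lower bound on $\Gamma$ and $|Z|/\vartheta\le C$. If $|Z|\le R$, then both $\Gamma|Z|/\vartheta$ and $Z^2/\vartheta$ are at most $CR$, and the claim follows again.

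Markov's inequality gives $\operatorname{vol}(\Omega\setminus\Omega_0)\le2C_1/H$. For large $H$, Assumption 3 then gives $\int_{\Omega_0}Z^2\,dw\ge\kappa|Pv|^2/2$. Finally,

$$\mathbb E_v|Pv|^2=\frac{\|P(I-Q)\|_F^2}{D-K+2}\ge\frac{\vartheta^2}{D-K+2}.$$

Combining these inequalities with (6) proves the lower bound. ∎

### B.2 Variance of the Statistic

From now on, constants may depend on $H$ and $a$.

**Lemma B2.** *For $\theta_*\le\theta\le C_0\varepsilon$ and every $Q\in\mathcal P_K$, we have $\mathbb E\|U-\mathbb EU\|_F^2\le C\theta_*^2$.*

*Proof.* Let $k_1(x)=\int k(x,x')\,dx'$ and $k_2(x')=\int k(x,x')\,dx$. By definition, $k_1\le1$. For fixed $(\xi,v)$, the map $x\mapsto x'$ is a volume-preserving bijection, so $k_2\le1$ almost everywhere. Both functions integrate to $\operatorname{vol}(\mathcal T)\le C\varepsilon$.

Given $x$, the point $x''$ has density at most $C/(\delta\ell^{D-1})$ on a set of diameter at most $C\ell$. Convolving with the law of $v$ integrates this density over a slice of dimension $D-K$. Hence $k\le C/(\delta\ell^{K-1})$.

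The two conditional means of the kernel of $U$ are bounded in norm by $C|Y_i|(k_1+k_2)(X_i)$ and $C(k_1+k_2)(X_j)$. Their second moments are at most $C\varepsilon$. The kernel itself has second moment at most $C\varepsilon/(\delta\ell^{K-1})$. The Hoeffding decomposition for two-sample statistics now gives

$$\mathbb E\|U-\mathbb EU\|_F^2\le\frac{C\varepsilon}N+\frac{C\varepsilon}{N(N+J)\delta\ell^{K-1}}\le\frac{C\varepsilon^2}m+\frac{C\varepsilon^2}{(N+J)\varepsilon}\Bigl(\frac\varepsilon\theta\Bigr)^K.$$

Both terms are at most $C\theta_*^2$, because $\theta\ge\theta_*$ and $\{(N+J)\varepsilon\}^{-1}\le(\theta_*/\varepsilon)^{K+2}$. ∎

### B.3 Convergence of the Refinement

For a stage with $\theta_l>\theta_*$, let $\mathcal E_l$ be the event that

$$\bigl|T(Q,\theta_l)-\|\mathbb EU(Q,\theta_l)\|_F\bigr|\le a\theta_l$$

for all $Q\in\mathcal G_l$ within $3\theta_l$ of $P$. These points are deterministic. Their number is bounded by a constant, by a volume argument on $\mathcal P_K$. The median can violate the inequality only if two of the three copies do. Lemma B2 and Chebyshev's inequality therefore give $\Pr(\mathcal E_l^c)\le C(\theta_*/\theta_l)^4$.

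Suppose that $\|Q_l-P\|\le\theta_l$ and that $\mathcal E_l$ holds. All candidates at stage $l$ are within $3\theta_l$ of $P$, and one is within $a\theta_l$. Comparing the minimizer with that candidate and applying Lemma B1 gives

$$c\|Q_{l+1}-P\|\le Ca\theta_l,$$

with $c,C$ independent of $a$. Choose $a$ small enough that this implies $\|Q_{l+1}-P\|\le\theta_{l+1}$. The induction starts by (5).

If every $\mathcal E_l$ holds, the final error is at most $\theta_*$. If the first failure is at stage $l$, the final error is at most $\theta_l+\sum_{j\ge l}2\theta_j=5\theta_l$. Including the probability that (5) fails,

$$\mathbb E\|\hat P-P\|^2\le\theta_*^2+C\sum_{l:\theta_l>\theta_*}\frac{\theta_*^4}{\theta_l^2}+Ce^{-cm}\le C\theta_*^2.$$

The last step uses that $m$ is a positive power of $N$. This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Write $d=K-1$, $s=(x_1,\dots,x_d)$ and $u=x_K$. Decrease $r$ by a factor of at most two so that $3/r$ is an integer. We still have $r^\gamma\asymp\varepsilon$, $r^{-d}\asymp m$ and $Nr^{d+\gamma}\le1$. Take $f_0=0$ and $f_1=\Delta$.

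### C.1 A Random Surface

Let $b_0$ be smooth and compactly supported, with $b_0(s)=c_0|s|^2$ on $[-3,3]^d$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1,1)^d$, and equal to one on $[-1/2,1/2]^d$. With $\eta=c_1r^\gamma$, set

$$b(s)=b_0(s)+\eta\sum_{j\in\mathbb Z^d\cap[-3/r,\,3/r]^d}\psi(s/r-j)\,\alpha_j^\top(1,\ s/r-j).$$

The vectors $\alpha_j\in\mathbb R^{1+d}$ are independent, with a fixed smooth density $\pi$ supported in the unit $\ell_1$ ball.

Consider $B(w)=b(s)+\theta u$ for $0\le\theta\le\eta$. For small $c_0,c_1$ and large $N$, Assumption 2 holds for every realization. The projector $P_\theta$ has range spanned by the coordinate vectors $e_1,\dots,e_d$ and by $e_D-\theta e_K$. Thus

$$\|P_\theta-P_0\|=\theta/\sqrt{1+\theta^2}.$$

On $\Omega$ we have $\nabla b=2c_0s+O(r^{\gamma-1})$. The functions $1,s_1,\dots,s_d$ are orthogonal there, so Assumption 3 holds with a fixed $\kappa_0>0$.

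### C.2 Imitating a Tilt with the Design

Under both hypotheses, $w$ is uniform. Let $\varphi_0,\varphi_1$ be the densities of $\mathcal N(0,\sigma^2)$ and $\mathcal N(\Delta,\sigma^2)$, and put $z=t-b(s)$. Given $w$ and $b$, the density of $(t,Y)$ on $[-3,3]\times\mathbb R$ is one of

$$\nu^1(z,y)=\tfrac16\bigl[\varphi_0(y)\,\mathbb I\{z\le\theta u\}+\varphi_1(y)\,\mathbb I\{z>\theta u\}\bigr],$$

$$\nu^0(z,y)=\tfrac16\bigl[\varphi_0(y)\bigl(\mathbb I\{z\le0\}+\rho_u^-(z)\bigr)+\varphi_1(y)\bigl(\mathbb I\{z>0\}-\rho_u^+(z)\bigr)\bigr].$$

The first has projector $P_\theta$ and uniform design. The second will have projector $P_0$ and design density $6^{-D}(1+\rho_u^--\rho_u^+)$. With $I_u(z)=\mathbb I\{z\le\theta u\}-\mathbb I\{z\le0\}$,

$$6(\nu^1-\nu^0)=\varphi_0\,(I_u-\rho_u^-)-\varphi_1\,(I_u-\rho_u^+).\tag{8}$$

For part (i), set $\rho_u^\pm=0$, $q=0$ and $A=3$.

For part (ii), set $q=K$ and take a large constant $A\ge3$. Let $\rho_u^-$ and $\rho_u^+$ be polynomials of degree less than $q$ on $[-A\theta,0]$ and $(0,A\theta]$, respectively, and zero elsewhere. Choose each to have the same moments as $I_u$ of orders $0,\dots,q-1$.

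These polynomials exist and are small. After rescaling $z$ by $A\theta$, the prescribed moments are at most $3/A$ in absolute value. The Gram matrices of the monomials on $[0,1]$ and $[-1,0]$ are invertible. So the suprema and total variations of $\rho_u^\pm$ are at most $C/A$. Choose $A$ to make this at most $\min\{1/2,1-1/\Lambda\}$. Since $\int\rho_u^-=\int\rho_u^+$, the design density integrates to one in $t$, and it satisfies Assumption 4.

In both parts, (8) is supported in $|z|\le A\theta$ and has $q$ vanishing moments in $z$. Put $\lambda=A\theta/\eta$, and assume $\lambda\le1$.

### C.3 Distance between the Mixtures

Let $\mathbf P^0,\mathbf P^1$ be the laws of the $N$ training pairs, averaged over the coefficients $\alpha_j$. Write $\mathrm{Hel}^2$ for the integral of the squared difference of root densities.

**Lemma C1.** *$\mathrm{Hel}^2(\mathbf P^0,\mathbf P^1)$ is at most $Cm\lambda^2$ in part (i), and at most $Cm\lambda^{K+2}$ in part (ii).*

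*Proof.* **Step 1: reduction to one cell.** Call $r(j+[-1/2,1/2)^d)$ the *core* of $j$, and $r(j+(-1,1)^d)$ its *cell*. The cores are disjoint and cover $[-3,3]^d$. Divide the indices into $2^d$ classes according to the parities of their coordinates. Cells in the same class are disjoint.

Pass from $\mathbf P^0$ to $\mathbf P^1$ in $2^d$ steps, replacing $\nu^0$ by $\nu^1$ on the cores of one class at a time. By the triangle inequality, it suffices to bound one step.

Reveal all coefficients outside the current class, which can only increase the distance. Let $b^\circ$ be $b$ with the terms of the current class removed. Call an observation *active* in a cell of this class if its $s$ lies in the cell and

$$T=\{t-b^\circ(s)\}/\eta\in[-2,2].$$

In cell $j$, write $\bar s=s/r-j$. Then

$$z=\eta(T-\beta),\qquad\beta=\psi(\bar s)\,\alpha_j^\top(1,\bar s),\qquad|\beta|\le1.$$

For $|T|>2$ we have $|z|>\eta\ge A\theta$, and $z$ has the sign of $T$. The density there depends neither on $\alpha_j$ nor on the hypothesis. It follows that, given $w$ in the cell, the probability of being active is always $4\eta/6$.

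Condition on all $w_i$ and on which observations are active. This information has the same law on both sides of the step, and is independent of the coefficients in the current class. Given it, the inactive observations have a common law, and the groups of active observations in different cells are independent. Squared Hellinger distance is subadditive over products. It therefore suffices to sum the expected distances over at most $Cm$ cells.

**Step 2: densities in a cell.** Suppose that a cell has $k\ge1$ active observations. Given $k$, their $w_i$ are independent and uniform over the part of the input domain lying above the cell. In particular, each $\bar s_i$ has density at most one.

Given $w_i$ and the cell's coefficient $\alpha$, the density of $(T_i,Y_i)$ on $[-2,2]\times\mathbb R$ is $g_i(T_i-\beta_i,Y_i)$. Here

$$g_i(z,y)=\tfrac32\,\nu(\eta z,y)\,\mathbb I\{|z|\le3\},$$

and $\nu$ is whichever of $\nu^0,\nu^1$ applies to that observation. Let $\underline\varphi=\min(\varphi_0,\varphi_1)$ and $\overline\varphi=\max(\varphi_0,\varphi_1)$. Then $g_i\ge c\underline\varphi$ for $|z|\le3$. The total variation of $g_i$ in $z$ is at most $C\overline\varphi$, so its Fourier transform in $z$ satisfies

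$$|\hat g_i(\omega,y)|^2\le C\,\overline\varphi(y)^2/(1+\omega^2).\tag{9}$$

Let $\delta_i$ be the change in $g_i$ during the step. It vanishes unless $s_i$ is in the core. By (8), it is supported in $|z|\le\lambda$, has $q$ vanishing moments, and has supremum and total variation at most $C\overline\varphi$. Taylor expansion of the exponential and integration by parts give

$$|\hat\delta_i(\omega,y)|\le C\,\overline\varphi(y)M(\omega),\qquad M(\omega)=\min\{\lambda(\lambda|\omega|)^q,\ 1/|\omega|\}.\tag{10}$$

Let $L^0,L^1$ be the two joint densities of the active observations, averaged over $\alpha$. Telescoping gives $L^1-L^0=\sum_{i=1}^kV_i$, where

$$V_i=\mathbb E_\alpha\Bigl[\delta_i(T_i-\beta_i,y_i)\prod_{l\ne i}g_l(T_l-\beta_l,y_l)\Bigr].$$

Each $g_l$ in this product is taken from one of the two sides of the step. The formula defines $V_i$ for all $T\in\mathbb R^k$. Since $L^0\ge c^k\prod_l\underline\varphi(y_l)$ for $T\in[-2,2]^k$,

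$$\mathrm{Hel}^2(L^0,L^1)\le\int\frac{(L^1-L^0)^2}{L^0}\le C^k\sum_{i=1}^k\iint\frac{V_i^2}{\prod_l\underline\varphi(y_l)}\,dT\,dy.\tag{11}$$

**Step 3: Fourier estimate.** Put $\psi_l=\psi(\bar s_l)\in[0,1]$. We may restrict to $s_i$ in the core, where $\psi_i=1$. The Fourier transform of $V_i$ in $T$ is

$$\hat\delta_i(\omega_i,y_i)\prod_{l\ne i}\hat g_l(\omega_l,y_l)\ \cdot\ \hat\pi\Bigl(\omega_i+\sum_{l\ne i}\psi_l\omega_l,\ \ \omega_i\bar s_i+\sum_{l\ne i}\psi_l\omega_l\bar s_l\Bigr).$$

Because $\pi$ is smooth and compactly supported,

$$|\hat\pi(\zeta_0,\zeta)|^2\le C(1+\zeta_0^2)^{-1}(1+|\zeta|)^{-d-1}.$$

Apply Plancherel's identity in (11), followed by (9) and (10), which are uniform in the $w_l$. Each integral in $y_l$ contributes the constant $\int\overline\varphi^2/\underline\varphi<\infty$.

Next average over $\bar s_i$ in the core. Only the factor $(1+|\zeta|)^{-d-1}$ depends on $\bar s_i$. Uniformly in $\zeta'\in\mathbb R^d$,

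$$\int_{[-1/2,1/2]^d}(1+|\omega_i\bar s+\zeta'|)^{-d-1}\,d\bar s\le C(1+|\omega_i|)^{-d}.$$

Now integrate over $\omega_l$ for $l\ne i$. Up to a factor $C^k$, the weights $(1+\omega_l^2)^{-1}$ are densities of independent standard Cauchy variables. Under these densities, $\sum_{l\ne i}\psi_l\omega_l$ is Cauchy with scale $\varsigma=\sum_{l\ne i}\psi_l\le k-1$. The convolution formula for Cauchy densities gives

$$\mathbb E\Bigl[1+\Bigl(\omega_i+\sum_{l\ne i}\psi_l\omega_l\Bigr)^2\Bigr]^{-1}=\frac{1+\varsigma}{(1+\varsigma)^2+\omega_i^2}\le\frac k{1+\omega_i^2}.$$

Altogether,

$$\mathbb E\bigl[\mathrm{Hel}^2(L^0,L^1)\mid k\bigr]\le C^k\int_{\mathbb R}M(\omega)^2(1+|\omega|)^{-d-2}\,d\omega.$$

For $q=0$, the integral is at most $C\lambda^2$. For $q=K$, split it at $|\omega|=1/\lambda$. Since $2q\ge d+2$, it is at most

$$2\lambda^{2+2q}\int_0^{1/\lambda}\omega^{2q-d-2}\,d\omega+2\int_{1/\lambda}^\infty\omega^{-d-4}\,d\omega\le C\lambda^{d+3}=C\lambda^{K+2}.$$

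Finally, $k$ is binomial with mean at most $CNr^d\eta\le C$, so $\mathbb E\,C^k$ is bounded. Summing over the cells proves the lemma. ∎

### C.4 Completion of the Proof

Choose $\lambda=cm^{-1/2}$ in part (i), and $\lambda=cm^{-1/(K+2)}$ in part (ii). For small $c$, Lemma C1 gives $\mathrm{Hel}(\mathbf P^0,\mathbf P^1)\le1/2$. The total variation distance is then also at most $1/2$.

Every test between the two mixtures thus has average error probability at least $1/4$. Applying this to the test that selects whichever of $P_0,P_\theta$ is closer to $\hat P$ gives

$$\sup_{F,p}\mathbb E\|\hat P-P\|^2\ge\|P_\theta-P_0\|^2/16\ge c\,\varepsilon^2\lambda^2.$$

In part (ii), this is the claimed bound. In part (i), it equals $c\,\varepsilon^2/m=c\,\varepsilon/N$. There the design is uniform under both hypotheses, so neither knowledge of $p$ nor any number of test inputs changes the bound. ∎
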